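\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\thelemma}{\thesection\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\kB}{k^{(\mathrm B)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1} (#2):}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
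\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Brownian Kernel Ladders of Unbounded Depth:\\ Hierarchy, Exact Saturation, and Depth-Free Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian kernel ladder (BKL) builds a hierarchy of reproducing kernel Hilbert spaces from one probability measure per layer. We determine what depth gains and what it costs in binary classification when all these measures, and the depth itself, are chosen from the data. The governing quantity is the normalized margin $\Gamma_L=\gamma_L^{2^{L-1}}$, where $\gamma_L$ is the largest margin at depth $L$. It is nondecreasing in $L$, and $\Gamma_1$ is the margin of the linear support vector machine.

We first prove a compositional hierarchy: for every $L$ there are data on which layer $L+1$ improves the normalized margin by a polynomial factor. On any fixed data set of unit diameter, however, the improvement stops exactly. If $\sup_L\Gamma_L\ge\Gamma$, with $\Gamma\le1/2$, the supremum is attained by depth $2+\log_2\log_2(1/\Gamma)$, and this order of depth is necessary. In every deeper optimal ladder the additional layers have width one, and the features of each class collapse to a single point.

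For estimation, we show that the union over all depths of the ladders with normalized margin $\Gamma$ shatters at most $(C/\Gamma)^{2/p}$ points with gap $p$, for a universal constant $C$. The exponent is sharp. In particular, the worst-case minimax classification error from $n$ separable observations has order $\min\{1,1/(\Gamma^2n)\}$, as it does for linear classifiers. The bounds do not depend on depth, width, or dimension, and they contain no model-selection term.
\end{abstract}

\section{Introduction}\label{sec:intro}

A function-space theory of depth has to say what an additional layer gains and how many observations it costs. Brownian kernel ladders (BKLs), introduced by Mohammadigohari, Di Fatta, Nicosia, and Pardalos \cite{BKL}, allow both questions to be posed without reference to width. A ladder starts from the linear functions. Given one layer, it chooses a probability measure on the unit-norm functions $u$ of that layer and averages the kernels $\kB(u(x),u(x'))$, where
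\[
\kB(s,t)=\frac{|s|+|t|-|s-t|}{2}.
\]
The reproducing kernel Hilbert space (RKHS) of the average is the next layer. Learning a representation means choosing these measures.

Both questions are left open in \cite{BKL} for the fully adaptive model. The spaces there grow strictly with depth, but the separating functions depend on one linear coordinate and differ in the sharpness of a cusp. They do not show that composing features helps. The statistical guarantees require a finite list of ladders fixed before the data are seen, and this restriction cannot simply be dropped. On $n$ orthonormal inputs, the adaptive unit ball at depth $L$ has Gaussian complexity of order $n^{-2^{-L}}$ \cite{Cov}, which is bounded away from zero once $L\ge\log_2\log_2n$.

In this work, we answer both questions for binary classification. Let $\gamma_L$ be the largest margin that a unit-norm function of depth $L$ achieves on a labelled set of diameter one. The power
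\[
\Gamma_L=\gamma_L^{\,2^{L-1}}
\]
is the only one that scales like a length. A layer that merely rescales its input replaces $\gamma_L$ by $\sqrt{\gamma_L}$ and leaves $\Gamma_L$ unchanged. An increase in $\Gamma_L$ therefore measures a gain beyond rescaling. We prove that
\[
\Gamma_1\le\Gamma_2\le\dots\le\Gamma_{L_*}=\Gamma_{L_*+1}=\dots=\Gamma_\infty,
\qquad
L_*\le2+\log_2\log_2\frac1{\min\{\Gamma_\infty,1/2\}},
\]
and that each step $\Gamma_L\le\Gamma_{L+1}$ is strict by a polynomial factor on suitable data. Beyond $L_*$ we describe the layers of every optimal ladder exactly.

The gain has no statistical price. Let $\F_\Gamma$ be the class of $[0,1]$-valued ladder functions of any depth with normalized margin at least $\Gamma$ (Definition~\ref{def:class}). Its fat-shattering dimension with gap $p$ satisfies
\[
(2\Gamma)^{-2/p}-2\le\sup_{\X}\fat_p(\F_\Gamma)\le(C/\Gamma)^{2/p},
\qquad 0<p\le1,
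\]
where the supremum is over domains of diameter at most one in all dimensions. At $p=1$ this is, up to a constant, the capacity of linear classifiers with margin $\Gamma$. It yields parametric classification rates for the fully adaptive model, uniformly in depth.

\medskip\noindent\emph{Relation to Hierarchical Kernels and to Theories of Depth.}\
The depth-two model is due to Follain and Bach \cite{FB}. The adaptive ball at a given depth is studied in \cite{Cov} through a threshold representation of the Brownian kernel, which we also use. Variation BKLs \cite{VBKL} superpose compositions along a single projection and also form a strict hierarchy. Gaussian kernel ladders \cite{GKL} change the base kernel and obtain an adaptive $n^{-1/2}$ bound whose constant is a product over the layers. That work also separates three nonlinear layers from two at a prescribed norm budget. For ReLU neural Hilbert ladders, Chen \cite{Chen} gives a bound of order $\sqrt{L/n}$.

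Golowich, Rakhlin, and Shamir \cite{GRS} remove depth from norm-based bounds by finding a nearly rank-one layer and treating the layers above it as one Lipschitz function. Our truncation of a deep ladder is in the same spirit. The additional difficulty is that a constant factor lost at layer $l$ is eventually raised to the power $2^l$, so the layerwise estimate must have leading constant exactly one. The idea of recovering regularity from the correction to a degenerate infinite-depth limit appears in Jacot's work on ReLU networks \cite{Jacot}. Depth saturation for univariate ReLU variation spaces is proved in \cite{NN}.

A norm-based separation between ReLU networks of depths two and three is given in \cite{POWSS}, and obstacles at greater depth are explained in \cite{VS}. Our hierarchy uses the strategy, familiar from circuit complexity \cite{Sipser,IPS}, of eliminating one layer at a time by a random restriction. The encoding that makes this possible for learned Brownian profiles appears to be new.

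Neural collapse was observed in \cite{PHD}, and an effective depth at which it sets in was observed in \cite{GGB}. Deep collapse is optimal for two classes when the input features are unconstrained \cite{SML}, and it is asymptotically optimal in very deep residual networks \cite{SLM}. See also \cite{JSWM} for networks with a linear head. Our collapse theorem is exact, applies to arbitrary inputs, and starts at an explicit finite layer. To pass from capacity to risk we use the theory of partial concept classes \cite{AHHM}.

\medskip\noindent\emph{Contributions.}
\begin{enumerate}
\item We prove a polynomial separation between the normalized margins at depths $L$ and $L+1$, for every $L$ and against ladders of unrestricted width.
\item We show that the worst-case depth needed to attain an optimal normalized margin of at least $\Gamma$ has order $\log\log(1/\Gamma)$, and that deeper optimal ladders collapse exactly.
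\item We find the sharp exponent of the fat-shattering dimension of adaptive ladders of unbounded depth, at every scale.
\item We derive the minimax classification rate and a depth-free bound for maximum-margin ladders.
\end{enumerate}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:model} defines the normalized margin and the class $\F_\Gamma$. Section~\ref{sec:results} states the results listed in Table~\ref{tab:main}. The proofs of the theorems are in the appendices.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
Result & Content & Proof\\ \midrule
Theorem~\ref{thm:hier} & polynomial separation at every depth & Appendix~\ref{pf:hier}\\
Theorem~\ref{thm:sat} & exact saturation and collapse & Appendix~\ref{pf:sat}\\
Theorem~\ref{thm:cap} & capacity of the union over all depths & Appendix~\ref{pf:cap}\\
Theorem~\ref{thm:risk} & minimax rates and uniform risk bounds & Appendix~\ref{pf:risk}\\ \bottomrule
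\end{tabular}
\caption{The four theorems and the location of their proofs.}\label{tab:main}
\end{table}

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $\theta_l=2^{-(l-1)}$. The letters $C,c$ denote positive universal constants that may change from line to line. Hilbert spaces are real and separable, and the input domain $\X\subset\R^d$ is compact. We set $\osc f=\sup_\X f-\inf_\X f$ and $\clip(t)=\min\{1,\max\{0,t\}\}$. The map $\phi(s)=\one_{(-\infty,s)}-\one_{(-\infty,0)}\in L^2(\R)$ satisfies
\[
\ip{\phi(s)}{\phi(t)}=\kB(s,t),\qquad
\|\phi(s)-\phi(t)\|^2=|s-t|,\qquad
\ip{g'}{\phi(s)}=g(s)-g(0),
\]
the last for every absolutely continuous $g$ with $g'\in L^2(\R)$.

For independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\F$ on $x_1,\dots,x_n$ is
\[
\widehat{\mathcal R}_n(\F)=\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i).
\]
The points are \emph{shattered with gap $p$} if there are $r_1,\dots,r_n\in\R$ such that every sign vector $\sigma$ admits an $f\in\F$ with $\sigma_i(f(x_i)-r_i)\ge p/2$ for all $i$. The largest number of points so shattered is $\fat_p(\F)$. Failure probabilities of uniform statements are understood as outer probabilities.

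\section{Brownian Kernel Ladders and Their Margins}\label{sec:model}

\subsection{Ladders and Feature Maps}

\begin{definition}[canonical ladder \cite{BKL}]
Let $\cH^{(1)}$ be the RKHS of $\ip{x}{x'}$ on $\X$. Given $\cH^{(l)}$ and a Borel probability measure $\mu_l$ on its unit sphere, let $\cH^{(l+1)}$ be the RKHS of $\int\kB(u(x),u(x'))\,d\mu_l(u)$. The adaptive complexity with a free intercept is
\[
\cC_L(f)=\inf\|f-b\|_{\cH^{(L)}}\in[0,\infty],
\]
where the infimum is over all $b\in\R$ and all choices of $\mu_1,\dots,\mu_{L-1}$.
\end{definition}

It is convenient to describe a ladder by its feature maps. For a Hilbert space $E$ and a Borel probability measure $\mu$ on $E$ with $\int\|v\|\,d\mu(v)\le1$, define $T_\mu:E\to L^2(\mu;L^2(\R))$ by $(T_\mu z)(v)=\phi(\ip vz)$. Then
\begin{equation}\label{eq:T}
\|T_\mu z-T_\mu z'\|^2=\int|\ip{v}{z-z'}|\,d\mu(v)\le\|z-z'\|.
\end{equation}
Put $\Phi_1(x)=x$ and $\Phi_{l+1}=T_{\mu_l}\circ\Phi_l$, so that
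\begin{equation}\label{eq:holder}
\|\Phi_l(x)-\Phi_l(x')\|\le\|x-x'\|^{\theta_l}.
\end{equation}
Canonical ladders are those in which each $\mu_l$ lives on the unit sphere of the closed span of $\Phi_l(\X)$, a space that we identify with $\cH^{(l)}$. General measures give nothing more. By the homogeneity of $\kB$, each nonzero kernel that they produce becomes canonical after multiplication by a constant that is at least one \cite[Lemma~C6(ii)]{BKL}. We use the two descriptions interchangeably.

Appending a layer whose measure is a point mass gives the composition rule
\begin{equation}\label{eq:comp}
\cC_{L+1}(g\circ u)\le\|g'\|_{L^2(\R)}\,\cC_L(u)^{1/2}.
\end{equation}
Indeed, if $u=b+q\tilde u$ with $q>0$ and $\tilde u$ of norm one, then the derivative of $s\mapsto g(b+qs)$ has squared $L^2$-norm $q\|g'\|^2$.

\subsection{The Normalized Margin}

A \emph{labelled set} $D=(A,B)$ consists of two nonempty finite families of points in a Hilbert space, carrying the labels $1$ and $0$ respectively. Maps act on labelled sets point by point.

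\begin{definition}[margin and normalized margin]
The margin of a ladder on $D$ at layer $l$ is
\[
m_l=\max_{\|f\|_{\cH^{(l)}}\le1}\Big(\min_Af-\max_Bf\Big)
=\dist\big(\conv\Phi_l(A),\conv\Phi_l(B)\big).
\]
Let $\gamma_L(D)$ be the supremum of $m_L$ over all ladders, and put
\[
\Gamma_L(D)=\gamma_L(D)^{2^{L-1}},\qquad\Gamma_\infty(D)=\sup_{L\ge1}\Gamma_L(D).
\]
\end{definition}

Equivalently, $1/\gamma_L(D)$ is the least complexity $\cC_L(f)$ of a function with $f\ge1$ on $A$ and $f\le0$ on $B$. The maps $T_\mu$ are defined on whole Hilbert spaces, so $\gamma_L(D)$ does not depend on the domain containing $D$, and
\begin{equation}\label{eq:rec}
\gamma_{L+1}(D)=\sup_\mu\gamma_L(T_\mu D).
\end{equation}
The supremum defining $\gamma_L(D)$ is attained (Lemma~\ref{lem:stab}). If $m_l>0$, the maximizing function in the definition of $m_l$ is unique, being the normalized shortest vector between the two convex hulls. We denote it by $f_l$ and define the \emph{clipped predictor}
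\[
h_l=\clip\big((f_l-\max\nolimits_Bf_l)/m_l\big).
\]
It equals $1$ on $A$ and $0$ on $B$.

\begin{prop}[monotonicity in depth]\label{prop:mono}~
\begin{enumerate}[(i)]
\item $\Gamma_L(sD)=s\Gamma_L(D)$ for $s>0$, and $\Gamma_1(D)\le\Gamma_2(D)\le\dots\le\dist(A,B)$.
\item If $\diam\X\le1$ and $\cC_L(f)<\infty$, then $\osc f\le\cC_{L+1}(f)\le\sqrt{\cC_L(f)\osc f}$.
\end{enumerate}
\end{prop}

\begin{proof}
Scaling follows from Lemma~\ref{lem:stab}(i). The bounds $\Gamma_L\le\dist(A,B)$ and $\osc f\le\cC_{L+1}(f)$ follow from \eqref{eq:holder}. Taking $g=\clip$ in \eqref{eq:comp} gives $\gamma_{L+1}^2\ge\gamma_L$. Taking $g$ to be the identity on $[\min f,\max f]$, extended by constants, gives the last inequality.
\end{proof}

\subsection{The Union over All Depths}

By Proposition~\ref{prop:mono}(ii), $\cC_L(f)$ decreases to $\osc f$ as soon as it is finite. The limiting complexity imposes no regularity at all. What survives is the correction of order $2^{-L}$, which the next definition retains.

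\begin{definition}[ladder functions of unbounded depth]\label{def:class}
Let $\diam\X\le1$ and $0<\Gamma\le1$. We set
\[
\F_\Gamma=\bigcup_{L\ge1}\Big\{f:\X\to[0,1]\ :\ \min f=0,\ \max f=1,\ \cC_L(f)^{2^{L-1}}\le1/\Gamma\Big\}.
\]
\end{definition}

The sets in this union increase with $L$, by Proposition~\ref{prop:mono}(ii). No ladder measure is restricted. By \eqref{eq:comp}, the clipped predictor of any ladder satisfies
\begin{equation}\label{eq:clipped}
h_L\in\F_\Gamma\qquad\text{whenever }m_L^{2^{L-1}}\ge\Gamma .
\end{equation}

\section{Results: Hierarchy, Saturation, and Statistical Guarantees}\label{sec:results}

\subsection{A Compositional Hierarchy at Every Depth}

\begin{theorem}[polynomial depth separation]\label{thm:hier}
There is a universal constant $C>1$ with the following property. For every $L\ge1$ and $t\ge2$ there is a labelled set $D$ of diameter one, in dimension at most $t^{C^L}$, such that
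\[
\Gamma_{L+1}(D)\ge t^{-C^L}
\qquad\text{and}\qquad
\Gamma_L(D)\le\frac{\Gamma_{L+1}(D)}{t}.
\]
In particular, $\Gamma_L(D)\le\Gamma_{L+1}(D)^{1+C^{-L}}$.
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item \emph{The gain is compositional.} On collinear data $\Gamma_L=\Gamma_2$ for all $L\ge2$ (Lemma~\ref{lem:examples}(ii)), although the spaces of \cite{BKL} grow strictly already on an interval. Additional roughness alone therefore does not improve the normalized margin.
\item \emph{Mechanism.} We replace each input coordinate by an average of many bits and hide every bit as a tiny displacement from one of many generic offsets. One layer can read the bits. A layer that tries to combine two bits before reading them loses a polynomial factor, because the number of offsets is squared. Every ladder thus has to spend a layer on decoding, and the construction can be iterated.
\item \emph{Size of the gap.} Constant-depth threshold circuits of polynomial size and weight have inverse-polynomial normalized margin (Lemma~\ref{lem:examples}(iii)). A superpolynomial separation on Boolean inputs would therefore give superpolynomial lower bounds for such circuits; compare \cite{VS}.
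\end{enumerate}
\end{remark}

\subsection{Exact Saturation and Collapse of Optimal Ladders}

\begin{theorem}[saturation and collapse]\label{thm:sat}
Let $D=(A,B)$ have diameter at most one, with $A\cap B=\emptyset$. Let $L_*$ be the least integer $l\ge1$ such that $\Gamma_\infty(D)>2^{-2^{l-1}}$.
\begin{enumerate}[(i)]
\item \emph{Saturation.} $\Gamma_L(D)=\Gamma_\infty(D)$ for every $L\ge L_*$.
\item \emph{Collapse.} Let $L>L_*$, and take any canonical ladder on $\X\supseteq A\cup B$ with $m_L=\gamma_L(D)$. For $L_*\le l<L$, the measure $\mu_l$ is concentrated on $\{f_l,-f_l\}$, and $h_{l+1}=h_{L_*}$ on all of $\X$. For $L_*+2\le l\le L$, the feature map $\Phi_l$ is constant on $A$ and constant on $B$.
\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item \emph{The useful depth.} If $\Gamma_\infty(D)\ge\Gamma$ and $\Gamma\le1/2$, then $L_*\le2+\log_2\log_2(1/\Gamma)$. Conversely, for small $\Gamma$, Theorem~\ref{thm:hier} with $t=2$ gives data with $\Gamma_\infty\ge\Gamma$ on which depth $c\log\log(1/\Gamma)$ achieves at most half of $\Gamma_\infty$. The order is therefore sharp.
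\item \emph{A bound in terms of the sample.} For $n$ points with $\dist(A,B)\ge\rho$, Lemma~\ref{lem:examples}(i) gives $L_*\le2+\log_2\log_2(n^3/\rho)$. For $n=10^6$ and $\rho=10^{-6}$, eight layers suffice in every dimension.
\item \emph{Width one.} The functions $f_l$ and $-f_l$ induce the same kernel. Every layer after $L_*$ is thus a single unit, and none of these layers moves the decision boundary.
\item \emph{Meaning of $\F_\Gamma$.} By part (i) and \eqref{eq:clipped}, $\Gamma_\infty(D)\ge\Gamma$ if and only if some $f\in\F_\Gamma$ equals $1$ on $A$ and $0$ on $B$.
\end{enumerate}
\end{remark}

\subsection{Statistical Properties of Ladders of Unbounded Depth}

Throughout this subsection $\diam\X\le1$ and $n\ge2$.

\subsubsection{Capacity}

\begin{theorem}[depth-free capacity]\label{thm:cap}
Let $\Gamma,p\in(0,1]$.
\begin{enumerate}[(i)]
\item For every dimension $d$ and all $x_1,\dots,x_n\in\X$,
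\[
\widehat{\mathcal R}_n(\F_\Gamma)\le\frac{\ln(C/\Gamma)}{\ln n},
\qquad\text{and consequently}\qquad
\fat_p(\F_\Gamma)\le(C/\Gamma)^{2/p}.
\]
\item On the vertex set of a regular simplex with unit edges and suitable dimension,
\[
\fat_p(\F_\Gamma)\ge(2\Gamma)^{-2/p}-2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item \emph{Fixed-depth rates do not suffice.} A Rademacher bound $Kn^{-2^{-L}}$ for the depth-$L$ unit ball would bound the dimension at $p=1$ by $(2K)^{2^L}\Gamma^{-2}$. This is doubly exponential in $L$ even if $K=1$.
\item \emph{Two regimes.} By (ii), the logarithmic rate for real-valued averages cannot be improved when $\Gamma<1/2$ is fixed. Classification uses only gaps of constant size, where the dimension is polynomial in $1/\Gamma$.
\end{enumerate}
\end{remark}

\subsubsection{Minimax Rates and Risk Bounds}

Let $(X_i,Y_i)_{i=1}^n$ be independent with law $\nu$ on $\X\times\{0,1\}$. The \emph{error} of a classifier is its probability of mislabelling a fresh pair $(X,Y)\sim\nu$. For $f\in\F_\Gamma$, the event $f(X)\ne Y$ is a margin violation. We write $\hat e(f)=n^{-1}\#\{i:f(X_i)\ne Y_i\}$.

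\begin{theorem}[depth-free classification]\label{thm:risk}
Let $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item \emph{Minimax rates.} Fix $\Gamma\in(0,1]$. There is a learning rule with expected error at most $C/(\Gamma^2n)$ whenever $Y=f(X)$ almost surely for some $f\in\F_\Gamma$. There is also a rule whose error, for every $\nu$ and with probability at least $1-\delta$, is at most
\[
\inf_{f\in\F_\Gamma}\nu\{f(X)\ne Y\}+C\sqrt{\frac{\Gamma^{-2}\ln^2n+\ln(1/\delta)}{n}}.
\]
For $\Gamma\le1/4$, there is a domain on which the minimax expected error in the first setting is at least $c\min\{1,1/(\Gamma^2n)\}$, and the minimax expected excess error in the second is at least $c\min\{1,1/(\Gamma\sqrt n)\}$.
\item \emph{Uniform bound.} Fix $p\in(0,1]$ and put
\[
\Delta_\Gamma=\frac Cn\Big[(C/\Gamma)^{2/p}\ln^2n+\ln(1/\delta)\Big].
\]
With probability at least $1-\delta$, simultaneously for all $\Gamma\in(0,1]$ and $f\in\F_\Gamma$,
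\[
\nu\{|f(X)-Y|\ge p\}\le\hat e(f)+\sqrt{\Delta_\Gamma},
\]
and the left side is at most $\Delta_\Gamma$ if $\hat e(f)=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[maximum-margin ladders]\label{cor:mm}
With probability at least $1-\delta$, the following holds if the labelled sample $D_n$ contains both labels. For every $L$ and every ladder attaining $\gamma_L(D_n)>0$, the classifier $\one\{h_L>1/2\}$ has error at most
\[
\frac Cn\Big[\Gamma_L(D_n)^{-4}\ln^2n+\ln(1/\delta)\Big].
\]
This bound is nonincreasing in $L$.
\end{corollary}

\begin{proof}
A mistake implies $|h_L(X)-Y|\ge1/2$. Apply \eqref{eq:clipped}, Theorem~\ref{thm:risk}(ii) with $p=1/2$, and Proposition~\ref{prop:mono}(i).
\end{proof}

\begin{remark}~
\begin{enumerate}
\item \emph{Order of selection.} The depth, all ladder measures, and the output function may depend on the sample on which the margin is measured.
\item \emph{Scope.} The rules in Theorem~\ref{thm:risk}(i) need not output a member of $\F_\Gamma$, and we make no claim of computational efficiency. The exponent $2/p$ in (ii) is optimal for a bound valid on all of $\F_\Gamma$. Indeed, on $2n$ equally likely points labelled $1$, the construction behind Theorem~\ref{thm:cap}(ii) gives a function equal to $1$ on the sample and $1-p$ on the other points, with $\Gamma$ of order $n^{-p/2}$. We do not know whether exact margin maximizers satisfy Corollary~\ref{cor:mm} with exponent $2$ in place of $4$.
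\end{enumerate}
\end{remark}

\section{Conclusion}

For binary classification, one quantity describes both the benefit and the cost of depth in adaptive Brownian kernel ladders. Each layer can improve the normalized margin polynomially, the improvement ends after a doubly logarithmic number of layers, and the resulting margin controls the sample complexity just as the linear margin does. Three questions remain. The first is the best exponent of separation at a given depth. The second is whether the separation persists when a small fraction of the points may be discarded. The third is the form of the collapsed layers for more than two classes.

\appendix

\section{Additional Notation}

For a finitely supported signed measure $\zeta$ of total mass zero and a function $u$, write
\[
\zeta(u)=\int u\,d\zeta,\qquad
S_{\zeta,u}(t)=\zeta\{u>t\},\qquad
\|\zeta\|_l=\Big\|\int\Phi_l\,d\zeta\Big\|=\sup_{\|f\|_{\cH^{(l)}}\le1}\zeta(f).
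\]
Since $\int\phi(u(x))\,d\zeta(x)=S_{\zeta,u}$, we have, for every Lipschitz $g$,
\begin{equation}\label{eq:cake}
\|\zeta\|_{l+1}^2=\int\|S_{\zeta,u}\|_{L^2(\R)}^2\,d\mu_l(u),
\qquad
\zeta(g\circ u)=\int_\R g'S_{\zeta,u}\,dt.
\end{equation}
The first formula rests on the classical identity between the energy and Cram\'er distances \cite{SR}; it is applied to ladders in \cite{Cov}.

When $\diam\X\le1$, let $\cB_l$ be the set of functions $u-\min_\X u$, where $u$ lies in the unit ball of layer $l$ of some canonical ladder. By \eqref{eq:holder}, its members take values in $[0,1]$.

For $a,x\in\R^d$, let $ax$ be the coordinatewise product. For $D\subset\R^d$, put
\[
\gamma_L^*(D)=\sup\Big\{\gamma_L(aD):a\in[0,\infty)^d,\ \sum_ia_i\le d\Big\}\ge\gamma_L(D).
\]

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:hier}}\label{pf:hier}

We iterate Lemma~\ref{lem:lift}, which contains the main construction.

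\step{1}{construction}
Put $\tau=1/(1800Lt)$. Start from $D_1=(\{1/2\},\{0,1\})\subset\R$, with dimension $d_1=1$ and denominator $N_1=2$. Then $\gamma_1^*(D_1)=0$, and a tent function in \eqref{eq:comp} gives $\gamma_2(D_1)\ge1/2$. Given $D_l$, obtain $D_{l+1}$, its dimension $d_{l+1}$, its denominator $N_{l+1}$, and the scale $\kappa_l$ from Lemma~\ref{lem:lift} with
\[
\eps_l=\tau^{2^{l-1}}\min\{1,\Gamma_{l+1}(D_l)\}.
\]

\step{2}{separation}
Let $\rho_l=\gamma_l^*(D_l)/\gamma_{l+1}(D_l)^2$. We have $\eps_l^{\theta_l}\le\tau\gamma_{l+1}(D_l)^2$. Applying \eqref{eq:lift-up} at depth $l$ and \eqref{eq:lift-low} at depth $l+1$ gives
\[
\rho_{l+1}\le30^{\theta_l}(\rho_l+2\tau).
\]
Since $\rho_1=0$ and $\sum_l\theta_l=2$, it follows that $\rho_L\le1800L\tau=1/t$. Hence
\[
\Gamma_L(D_L)/\Gamma_{L+1}(D_L)\le\rho_L^{2^{L-1}}\le1/t.
\]

\step{3}{size of the parameters}
Let $M_l=\max\{d_l,N_l,1/\Gamma_{l+1}(D_l),\tau^{-2^{l-1}}\}$. Then $M_1=1/\tau$ and $1/\eps_l\le M_l^2$. By \eqref{eq:lift-low},
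\[
\Gamma_{l+2}(D_{l+1})\ge\big(\kappa_l\Gamma_{l+1}(D_l)/5\big)^2.
\]
The polynomial bounds in Lemma~\ref{lem:lift} now give $M_{l+1}\le M_l^C$, so $M_L\le(1800Lt)^{C^{L-1}}$. Finally, divide $D_L$ by its diameter, which is at most $\sqrt{d_L}$. By Proposition~\ref{prop:mono}(i), this preserves the ratio in Step~2 and leaves $\Gamma_{L+1}\ge M_L^{-3/2}$. Enlarging $C$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sat}}\label{pf:sat}

The integer $L_*$ exists by Lemma~\ref{lem:examples}(i).

\step{1}{a one-layer inequality}
Fix a canonical ladder. The margin $m_l$ is the minimum of $\|P-Q\|_l$ over probability measures $P$ on $A$ and $Q$ on $B$. Let $\zeta_l=P-Q$ attain it. By \eqref{eq:holder}, a unit-norm $u\in\cH^{(l)}$ maps $A\cup B$ into an interval of length one. Thus
\begin{equation}\label{eq:chain}
m_{l+1}^2\le\|\zeta_l\|_{l+1}^2
\overset{(a)}\le\int\max\{\tfrac12,|\zeta_l(u)|\}\,d\mu_l(u)
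\overset{(b)}\le\max\{\tfrac12,m_l\}.
\end{equation}
Here (a) uses \eqref{eq:cake} and Lemma~\ref{lem:half}, and (b) uses $|\zeta_l(u)|\le\|\zeta_l\|_l=m_l$.

\step{2}{saturation}
Take suprema over ladders in \eqref{eq:chain} and raise to the power $2^{l-1}$. This gives $\Gamma_{l+1}\le\max\{2^{-2^{l-1}},\Gamma_l\}$. Iterating from $l=L_*$,
\[
\Gamma_\infty\le\max\{2^{-2^{L_*-1}},\Gamma_{L_*}\}.
\]
The first entry is smaller than $\Gamma_\infty$, so $\Gamma_\infty\le\Gamma_{L_*}$. Monotonicity proves (i).

\step{3}{collapse}
Suppose that $m_L=\gamma_L=\Gamma_\infty^{\theta_L}$. If $L_*\le l<L$ and $m_{l+1}=\Gamma_\infty^{\theta_{l+1}}$, then $m_{l+1}^2=\Gamma_\infty^{\theta_l}>1/2$, and \eqref{eq:chain} forces $m_l\ge\Gamma_\infty^{\theta_l}=\gamma_l$. By downward induction, $m_{l+1}^2=m_l>1/2$ for all these $l$, and equality holds throughout \eqref{eq:chain}. Hence $|\zeta_l(u)|=m_l$ for $\mu_l$-almost every $u$.

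Since $\|f_l\|\le1$ and $\zeta_l(f_l)\ge m_l=\|\zeta_l\|_l$, we have $\zeta_l(u)=m_l\ip{f_l}{u}$. Equality in the Cauchy--Schwarz inequality gives $u=\pm f_l$ almost everywhere.

The kernel of $\cH^{(l+1)}$ is therefore $\kB(f_l(x),f_l(x'))$. Up to an additive constant, $\sqrt{m_l}\,h_l$ belongs to its unit ball, and this function separates $A$ from $B$ by $\sqrt{m_l}=m_{l+1}$. By uniqueness, $f_{l+1}=m_{l+1}h_l+\text{constant}$, so $h_{l+1}=h_l$. In particular, $f_l$ is constant on each class for $l>L_*$. If also $l<L$, then $\Phi_{l+1}(x)$ depends only on $f_l(x)$ and is constant on each class.\qed

\subsection{Proof of Theorem \ref{thm:cap}}\label{pf:cap}

Put $\bar\sigma=n^{-1}\sum_i\sigma_i$ and
\[
R(u)=\frac2n\sum_i\sigma_iu(x_i),\qquad
\xi=\frac2n\sum_i(\sigma_i-\bar\sigma)\delta_{x_i}.
\]
The measure $\xi$ has total mass zero, and its positive part has mass at most $1-\bar\sigma^2$. Therefore
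\begin{equation}\label{eq:xi}
|S_{\xi,u}|\le1,\qquad
|\xi(u)|\le\osc u,\qquad
|\xi(u)-R(u)|\le2|\bar\sigma|\,\|u\|_\infty,\qquad
\E|\bar\sigma|\le n^{-1/2}.
\end{equation}
We track correlation with the signs and oscillation together. For $\lambda\in[0,1]$, let
\[
\Psi_l(\lambda)=\E\sup_{u\in\cB_l}\big[(1-\lambda)\xi(u)+\lambda\osc u\big]\ge0 .
\]

\step{1}{a recursion with leading constant one}
We claim that
\begin{equation}\label{eq:psi}
\Psi_{l+1}(\lambda)^2\le\Psi_l(\lambda^2)+C(1-\lambda^2)n^{-1/3}.
\end{equation}
Let $f\in\cB_{l+1}$ attain its maximum at $a$ and its minimum at $b$. Put $\zeta=(1-\lambda)\xi+\lambda(\delta_a-\delta_b)$, so that $\zeta(f)=(1-\lambda)\xi(f)+\lambda\osc f$. By \eqref{eq:cake}, $\zeta(f)^2\le\sup_{u\in\cB_l}\|S_{\zeta,u}\|^2$. If $I$ is the interval between $u(a)$ and $u(b)$, then $|S_{\xi,u}|\le1$ gives
\[
S_{\zeta,u}^2\le\big((1-\lambda)|S_{\xi,u}|+\lambda\one_I\big)^2
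\le(1-\lambda^2)|S_{\xi,u}|+\lambda^2\one_I .
\]
Moreover, $\int|S_{\xi,u}|=\xi(g\circ u)$ for $g(r)=\int_0^r\operatorname{sign}S_{\xi,u}$. By Jensen's inequality,
\begin{equation}\label{eq:lip}
\Psi_{l+1}(\lambda)^2\le\E\sup_g\sup_{u\in\cB_l}\big[(1-\lambda^2)\xi(g\circ u)+\lambda^2\osc u\big],
\end{equation}
where $g$ ranges over the $1$-Lipschitz functions on $[0,1]$ with $g(0)=0$.

Let $k=\lceil n^{1/3}\rceil$. Every such $g$ is within uniform distance $2/k$ of one of the $2^k$ continuous functions that vanish at $0$ and have slope $\pm1$ on each interval $[(j-1)/k,j/k]$. For $g$ in this net, put
\[
Z_g=\sup_{u\in\cB_l}\big[(1-\lambda^2)R(g\circ u)+\lambda^2\osc u\big].
\]
By \eqref{eq:xi}, the right side of \eqref{eq:lip} is at most $\E\max_gZ_g+C(1-\lambda^2)n^{-1/3}$. Lemma~\ref{lem:contr}, with offset $\lambda^2\osc u$, and \eqref{eq:xi} give
\[
\E Z_g\le\Psi_l(\lambda^2)+2(1-\lambda^2)n^{-1/2}.
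\]
Changing one sign changes $Z_g$ by at most $4(1-\lambda^2)/n$. Lemma~\ref{lem:max} therefore gives
\[
\E\max_gZ_g\le\max_g\E Z_g+C(1-\lambda^2)\sqrt{k/n}.
\]
This proves \eqref{eq:psi}.

\step{2}{the second layer}
Since $\xi$ has total mass zero, the formula for $\kB$ gives
\begin{align*}
\sup_{u\in\cB_2}\xi(u)^2
&\le\sup_{\|w\|\le1}\Big(-\frac2{n^2}\sum_{i,j}(\sigma_i-\bar\sigma)(\sigma_j-\bar\sigma)|\ip{w}{x_i-x_j}|\Big)\\
&\le6|\bar\sigma|+\frac2{n^2}\sum_i\sup_{\|w\|\le1}\Big|\sum_j\sigma_j|\ip{w}{x_i-x_j}|\Big|.
\end{align*}
By Lemma~\ref{lem:contr}, applied to the inner sum and to its negative, each supremum in the last line has expectation at most $2\E\|\sum_j\sigma_j(x_i-x_j)\|\le2\sqrt n$. Hence $\E\sup_{u\in\cB_2}\xi(u)^2\le10n^{-1/2}$, and $\Psi_2(\lambda)\le4n^{-1/4}+\lambda$.

\step{3}{logarithmically many layers}
Set $\lambda_l=n^{-2^{-l}}$ and $r_l=\max\{1,\Psi_l(\lambda_l)/\lambda_l\}$. Then $r_2\le5$. For $l\ge2$ we have $\lambda_{l+1}^2=\lambda_l\ge n^{-1/4}$ and $1-\lambda_l\le2^{-l}\ln n$. Dividing \eqref{eq:psi} at $\lambda=\lambda_{l+1}$ by $\lambda_l$ gives
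\[
r_{l+1}^2\le r_l\big(1+C2^{-l}n^{-1/12}\ln n\big),
\qquad\text{hence}\qquad
2^l\ln r_{l+1}\le2^{l-1}\ln r_l+Cn^{-1/12}\ln n.
\]
Let $J=1+\lceil\log_2n\rceil$. Since $Jn^{-1/12}\ln n$ is bounded, there is a universal $C_0$ with
\begin{equation}\label{eq:J}
\Psi_J(\lambda_J)\le\lambda_Je^{C_0\theta_J}.
\end{equation}

\step{4}{arbitrary depth}
Put $\Lambda=\ln(2/\Gamma)$. We may assume that $\F_\Gamma$ is nonempty and $\Lambda\le\ln n$, since otherwise the claim is trivial. Let $f\in\F_\Gamma$. The sets in Definition~\ref{def:class} increase with $L$, so $u_L=e^{-\Lambda\theta_L}f$ belongs to $\cB_L$ for some $L\ge J$. Repeated use of Lemma~\ref{lem:peel} produces $u_l\in\cB_l$, for $J\le l<L$, with
\[
\osc u_l\ge e^{-\Lambda\theta_l},\qquad
\osc(u_{l+1}-u_l)\le4\sqrt{\Lambda\theta_{l+1}}.
\]
Also $\osc(f-u_L)\le\Lambda\theta_L$ and $\theta_J\le1/n$. Summing the geometric series gives
\[
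\osc(f-u_J)\le\eps_n:=C\sqrt{(\ln n)/n}.
\]
By \eqref{eq:xi} and \eqref{eq:J},
\[
(1-\lambda_J)\Big(\E\sup_{f\in\F_\Gamma}\xi(f)-\eps_n\Big)+\lambda_Je^{-\Lambda\theta_J}\le\lambda_Je^{C_0\theta_J}.
\]
Now $\lambda_J^{-1}-1\ge\frac12\theta_J\ln n$ and $e^{C_0\theta_J}-e^{-\Lambda\theta_J}\le\theta_J(e^{C_0}+\Lambda)$. Thus
\[
\widehat{\mathcal R}_n(\F_\Gamma)
\le\frac12\,\E\sup_{f\in\F_\Gamma}\xi(f)+n^{-1/2}
\le\frac{\Lambda+e^{C_0}}{\ln n}+\eps_n+n^{-1/2}
\le\frac{\ln(C/\Gamma)}{\ln n}.
\]
If the points are shattered with gap $p$, the left side is at least $p/2$, so $n\le(C/\Gamma)^{2/p}$. This proves (i).

\step{5}{the lower bound}
Suppose that $n+1<(2\Gamma)^{-2/p}$, where now $n\ge1$. Take orthonormal vectors $e,e_0,\dots,e_n$ and set $x_i=(e+e_i)/\sqrt2$. Then $\X=\{0,x_0,\dots,x_n\}$ is a regular simplex with unit edges. Let $\rho=(n+1)^{-1/2}$, and let $I\subseteq\{0,\dots,n\}$ contain $0$. The linear function
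\[
u(x)=2^{-1/2}\Big\langle e+\rho\sum_{i\in I}e_i,\ x\Big\rangle
\]
has norm at most one. It equals $(1+\rho)/2$ at $x_i$ for $i\in I$, and $1/2$ at the other $x_i$. Let $\psi$ be piecewise linear with values $0,1-p,1$ at $0,1/2,(1+\rho)/2$, and constant outside these knots. Then
\[
\int\psi'\ln\psi'=(1-p)\ln(2(1-p))+p\ln(2p/\rho)\le\ln2+\tfrac p2\ln(n+1)<\ln(1/\Gamma).
\]
By Lemma~\ref{lem:renyi}, $\psi\circ u\in\F_\Gamma$. As $I$ varies, these functions shatter $x_1,\dots,x_n$ with gap $p$. Taking the largest admissible $n$ proves (ii), which is trivial if there is none.\qed

\subsection{Proof of Theorem \ref{thm:risk}}\label{pf:risk}

\step{1}{minimax rates}
Associate with $f\in\F_\Gamma$ the partial concept that equals $f(x)$ when $f(x)\in\{0,1\}$ and is undefined otherwise. This class has VC dimension $\fat_1(\F_\Gamma)\le C\Gamma^{-2}$, so the upper bounds follow from Lemma~\ref{lem:partial}(i) and (ii). For $\Gamma\le1/4$, Theorem~\ref{thm:cap}(ii) supplies at least $1/(8\Gamma^2)\ge2$ points on which $\F_\Gamma$ realizes every binary labelling. Lemma~\ref{lem:partial}(iv) gives the lower bounds.

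\step{2}{uniform bound}
First fix $\Gamma$. Associate with $f$ the partial concept on $\X\times\{0,1\}$ that is $0$ when $f(x)=y$, is $1$ when $|f(x)-y|\ge p$, and is undefined otherwise. In a shattered set, the points with a common value of $y$ are shattered by $\F_\Gamma$ with gap $p$. The VC dimension is therefore at most $V=2(C/\Gamma)^{2/p}$.

Draw an independent second sample of size $n$. By Lemma~\ref{lem:partial}(iii), there are at most $\exp(CV\ln^2n)$ binary functions on the pooled sample such that each partial concept is extended by one of them. We choose this family as a function of the unordered pooled sample.

Suppose that some $f$ satisfies $\nu\{|f(X)-Y|\ge p\}>\hat e(f)+\eps$, where $n\eps^2\ge2$. By Chebyshev's inequality, with conditional probability at least $1/2$, its extension has at least $n\eps/2$ more ones on the second sample than on the first. Exchange the $i$th points of the two samples at random, independently for each $i$. For a fixed binary function, this event has probability at most $e^{-n\eps^2/8}$ by Hoeffding's inequality. The probability that such an $f$ exists is thus at most $2\exp(CV\ln^2n-n\eps^2/8)$.

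If instead $\hat e(f)=0$ and $\nu\{|f(X)-Y|\ge p\}>\eps\ge8/n$, then with conditional probability at least $1/2$ the extension has no ones on the first sample and at least $n\eps/2$ on the second. The same argument gives the bound $2\exp(CV\ln^2n)\,2^{-n\eps/2}$.

Apply both estimates to $\Gamma=2^{-j}$, $j\ge0$, each with failure probability $2^{-j-2}\delta$. The class $\F_\Gamma$ grows as $\Gamma$ decreases, and the additional term of order $j+1$ is absorbed by $V$. This proves (ii).\qed

\section{Internal Lemmas}

\begin{lemma}[stability of the margin]\label{lem:stab}~
\begin{enumerate}[(i)]
\item If $U$ is an affine map between Hilbert spaces whose linear part has norm at most $s>0$, then $\gamma_L(UD)\le s^{\theta_L}\gamma_L(D)$. In particular, $\gamma_L(D)$ depends only on the labels and the pairwise distances.
\item Moving every point by at most $\eps$ changes $\gamma_L$ by at most $2\eps^{\theta_L}$.
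\item The supremum defining $\gamma_L(D)$ is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
If the distances in one finite configuration are $r$ times those in another, the first is an image of the second under an affine map with linear part of norm at most $r$. We prove (i) by induction, the case $L=1$ being clear. Given $\mu$, let $\mu'$ be its image under $s^{-1}$ times the adjoint of the linear part of $U$. By \eqref{eq:T}, the distances in $T_\mu UD$ are $\sqrt s$ times those in $T_{\mu'}D$. The induction hypothesis and \eqref{eq:rec} give the claim. Part (ii) follows from \eqref{eq:holder}.

For (iii), the matrices of squared distances of $T_\mu D$, as $\mu$ varies, form the convex hull of the compact set $\{(|\ip{v}{z-z'}|)_{z,z'\in D}:\|v\|\le1\}$. This hull is compact. A configuration can be chosen continuously from its distance matrix, by taking the square root of its centered Gram matrix. By (ii), $\gamma_L$ is therefore a continuous function of that matrix. Hence the supremum in \eqref{eq:rec} is attained, and induction on $L$ finishes the proof.
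\end{proof}

\begin{lemma}[three examples]\label{lem:examples}~
\begin{enumerate}[(i)]
\item If $D$ has $n$ points and $\dist(A,B)\ge\rho>0$, then $\Gamma_2(D)\ge\rho/n^3$.
\item If $D$ is collinear and $A\cap B=\emptyset$, then $\Gamma_L(D)=\Gamma_2(D)$ for all $L\ge2$.
\item Let $D\subseteq d^{-1/2}\{0,1\}^d$ be labelled by a layered threshold circuit with $h$ layers of at most $W\ge d$ gates, whose weight vectors are integral and have Euclidean norm at most $M\ge1$. Then $\Gamma_{h+1}(D)\ge(MW)^{-2^h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v_1,\dots,v_N$, with $N\le n^2$, be the unit vectors in the directions $a-b$, where $a\in A$ and $b\in B$. Following Bang \cite{Bang}, choose signs that maximize the norm of $z=\sum_j\pm v_j$. Comparison with a single sign change gives $|\ip{z}{v_j}|\ge1$. The projection along $z/\|z\|$ thus keeps opposite labels at distance at least $\rho/n^2$. The piecewise linear interpolant $g$ of the projected labels has $\|g'\|^2\le n^3/\rho$. Apply \eqref{eq:comp}.

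(ii) Assume $D\subset\R$. Let $\rho_j$ be the lengths of the gaps between adjacent points with different labels, and let $\Delta_jf$ be the increment of $f$ over the $j$th gap. Linear interpolation gives $\Gamma_2\ge(\sum_j\rho_j^{-1})^{-1}$. It suffices to show that every $f$ in the unit ball of a layer $l\ge2$ satisfies
\[
\sum_j\rho_j^{-1}|\Delta_jf|^{2^{l-1}}\le1.
\]
For $l=2$ this follows from $\|f'\|_{L^2}\le1$. At layer $l+1$ we have $f=\int g_u\circ u\,d\mu_l(u)$ with $\int\|g_u'\|^2d\mu_l\le1$, so $|\Delta_jf|\le\int\|g_u'\|\,|\Delta_ju|^{1/2}d\mu_l$. Minkowski's inequality in the weighted $\ell^{2^l}$-norm gives the induction step.

(iii) Put $s=1/(MW)\le d^{-1/2}$. Let $z,z'$ be the Boolean vectors at consecutive levels of the circuit. Give each gate $j$ its own atom of mass $1/W$ at $w_j/M$, where $w_j$ is its weight vector, and put the remaining mass at zero. Then $z_j'$ is a ramp of width $s/M$ applied to $\ip{w_j/M}{sz}$. Up to a constant, it is the inner product of $T_\mu(sz)$ with a vector supported on atom $j$ of squared norm $WM/s=s^{-2}$. Thus $sz'$ is the image of $T_\mu(sz)$ under an affine contraction. Lemma~\ref{lem:stab}(i) and \eqref{eq:rec} give $\gamma_{h+1}(D)\ge s$.
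\end{proof}

\begin{lemma}[large Cram\'er distance forces a difference of means]\label{lem:half}
Let $P,Q$ be probability measures on an interval of length one, and let $S(t)=P(t,\infty)-Q(t,\infty)$. Then
\[
\int S^2\le\max\Big\{\frac12,\Big|\int S\Big|\Big\}.
\]
\end{lemma}

\begin{proof}
The function $S$ vanishes outside the interval, and $|S(t)-S(t')|\le1$ for all $t,t'$. After exchanging $P$ and $Q$ if necessary, $-s\le S\le1-s$ for some $s\in[0,1/2]$. Let $\lambda$ be the Lebesgue measure of $\{S<0\}$, and suppose that $I=\int S^2>1/2$. By convexity in $s$,
\[
I\le(1-\lambda)(1-s)^2+\lambda s^2\le\max\{1-\lambda,1/4\}.
\]
Hence $\lambda<1/2<I$. Pointwise, $S^2\le(1-s)S+s\one_{\{S<0\}}$. Integration gives $I\le(1-s)\int S+sI$, and so $I\le\int S$.
\end{proof}

\begin{lemma}[generic offsets]\label{lem:offsets}
Let $d',K\ge2$ be integers and put $Q=4d'^2K^6$. There are sets $\Sigma_1,\dots,\Sigma_{d'}\subseteq[0,1)\cap Q^{-1}\Z$, each of size $K$, with the following property. If $k\ne k'$ and $|\alpha|,|\alpha'|\ge K^{-2}$, then every interval of length $h<1/(2K^2Q^2)$ contains $\alpha s+\alpha's'$ for at most two pairs $(s,s')\in\Sigma_k\times\Sigma_{k'}$.
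\end{lemma}

\begin{proof}
Draw the $d'K$ elements independently and uniformly from the grid. Two given elements coincide with probability $1/Q$. Three given pairs in $\Sigma_k\times\Sigma_{k'}$, with distinct indices in each coordinate, are collinear with probability at most $2/Q$, because their determinant is a nonzero polynomial of degree two. The total failure probability is at most $(d'K^2+2d'^2K^6)/Q<1$. Fix an outcome with no failure.

Two distinct pairs that share a coordinate have values of $\alpha s+\alpha's'$ at distance at least $K^{-2}Q^{-1}>h$. Suppose that three pairs $(s_i,s_i')$ with no shared coordinate have values $v_i$ in the interval. Their determinant $\Delta=(s_2-s_1)(s_3'-s_1')-(s_3-s_1)(s_2'-s_1')$ satisfies $|\Delta|\ge Q^{-2}$, whereas
\[
|\alpha'\Delta|=|(s_2-s_1)(v_3-v_1)-(s_3-s_1)(v_2-v_1)|\le2h<K^{-2}Q^{-2}.
\]
This is a contradiction.
\end{proof}

\begin{lemma}[an encoding that costs one layer]\label{lem:lift}
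Let $D\subseteq[0,1]^d\cap N^{-1}\Z^d$ be a labelled set with disjoint classes, and let $0<\eps\le1/2$. There are integers $d',N'$ and a number $\kappa\in(0,1]$, with $d',N',1/\kappa\le(dN/\eps)^C$, and a labelled set $D'\subseteq[0,1]^{d'}\cap N'^{-1}\Z^{d'}$ with disjoint classes, such that for every $L\ge1$,
\begin{align}
\gamma_{L+1}(D')&\ge(\kappa/5)^{\theta_L}\,\gamma_L(D),\label{eq:lift-low}\\
\gamma_{L+1}^*(D')&\le(6\kappa)^{\theta_L}\big(\gamma_L^*(D)+2\eps^{\theta_L}\big).\label{eq:lift-up}
\end{align}
\end{lemma}

\begin{proof}
Set
\[
q=\lceil4d/\eps\rceil,\quad m=Nq^2,\quad d'=3md,\quad K=d'q^2,\quad Q=4d'^2K^6,\quad N'=5d'K^2Q^2,
\]
and put $\eta=1/N'$ and $\kappa=\sqrt{\eta/(Kd)}$. These numbers satisfy the stated bounds. Take the sets $\Sigma_k$ from Lemma~\ref{lem:offsets}, and split $[d']$ into blocks $I_1,\dots,I_d$ of size $3m$. For $b\in\{0,1\}^{d'}$, define $x(b)\in\R^d$ by $x(b)_i=m^{-1}\sum_{k\in I_i}b_k$. Let $D'$ consist of the points
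\[
y=s+\eta b,\qquad s\in\textstyle\prod_k\Sigma_k,\quad b\in\{0,1\}^{d'},\quad x(b)\in D,
\]
each with the label of $x(b)$. The point $y$ determines $s$ and $b$, and every point of $D$ occurs as some $x(b)$.

\step{1}{decoding in one layer}
Let $g_k$ be the sum of the tents of height one on the intervals $[r,r+2\eta]$, $r\in\Sigma_k$. Then $g_k(0)=0$, $g_k(y_k)=b_k$, and $\|g_k'\|^2=2K/\eta$. Let $\mu$ be uniform on the coordinate vectors $e_1,\dots,e_{d'}$, and define $V_i\in L^2(\mu;L^2(\R))$ by $V_i(e_k)=3d\,g_k'\one_{\{k\in I_i\}}$. These vectors are orthogonal, and
\[
\ip{V_i}{T_\mu y}=x(b)_i,\qquad\|V_i\|^2=18dK/\eta=18/\kappa^2.
\]
Thus $D$ is the image of $T_\mu D'$ under a linear map of norm at most $5/\kappa$. Lemma~\ref{lem:stab}(i) and \eqref{eq:rec} give \eqref{eq:lift-low}.

\step{2}{the second layer is almost affine in the bits}
Fix $a\in[0,\infty)^{d'}$ with $\sum_ka_k\le d'$, and fix a ladder of depth $L+1$ on $aD'$ whose measures live on unit balls. If $L=1$, let $\mu_2$ be the point mass at an output vector that attains the margin. Each $v$ in the unit ball of $L^2(\mu_1;L^2(\R))$ defines a function
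\[
u_v(y)=\ip{v}{\Phi_2(ay)}=\int g_{v,w}(\ip{aw}{y})\,d\mu_1(w),
\qquad\int\|g_{v,w}'\|^2\,d\mu_1(w)\le1,
\]
where $g_{v,w}(0)=0$ and $g'_{v,w}=v(w)$. Write $\alpha=aw$, so that $|\alpha_k|\le a_k$ and $\|\alpha\|_1\le d'$. Let $W_0$ be the set of $w$ for which at least two coordinates satisfy $|\alpha_k|\ge K^{-2}$. Partition the other $w$ into Borel sets $W_1,\dots,W_{d'}$ such that $|\alpha_j|<K^{-2}$ for all $j\ne k$ on $W_k$.

Draw $s$ uniformly from $\prod_k\Sigma_k$, and abbreviate $g=g_{v,w}$ and $t=\ip\alpha s$.

If $w\in W_0$, let $\pi(r)=\mathbb P\{|r-t|\le\eta d'\}$. Then $\int\pi=2\eta d'$. Conditioning on all but two suitable coordinates of $s$ and applying Lemma~\ref{lem:offsets} gives $\pi\le2/K^2$. Hence
\begin{equation}\label{eq:mixed}
\E\max_b\big|g(t+\eta\ip\alpha b)-g(t)\big|
\le\int|g'|\,\pi
\le\frac{2\sqrt{\eta d'}}{K}\|g'\|
=\frac{2\kappa\sqrt d}{q}\|g'\|
\le\frac{\kappa\eps}{2}\|g'\|.
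\end{equation}

If $w\in W_k$ with $k\ge1$, put $\Delta_{v,w}=g(t+\eta\alpha_k)-g(t)$. The coordinates other than $k$ contribute at most $\eta d'/K^2$ to $\eta\ip\alpha b$. For every $b$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pure}
\big|g(t+\eta\ip\alpha b)-g(t)-b_k\Delta_{v,w}\big|\le\frac{\sqrt{\eta d'}}{K}\|g'\|\le\frac{\kappa\eps}2\|g'\|.
\end{equation}
As $s_k$ runs through $\Sigma_k$ with the other coordinates fixed, the $K$ intervals between $t$ and $t+\eta\alpha_k$ have disjoint interiors. Therefore $\E\Delta_{v,w}^2\le\eta a_k\|g'\|^2/K$.

For $k\in[d']$, define
\[
p_k=\mu_1(W_k),\qquad
\beta_{v,k}=\int_{W_k}\|g_{v,w}'\|^2\,d\mu_1,\qquad
c_{v,k}=\int_{W_k}\Delta_{v,w}\,d\mu_1.
\]
Then $\sum_kp_k\le1$ and $\sum_k\beta_{v,k}\le1$. Integrating \eqref{eq:mixed} and \eqref{eq:pure} over $w$, and applying the Cauchy--Schwarz inequality to $c_{v,k}$, we obtain
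\begin{equation}\label{eq:affine}
\E\max_b\Big|u_v(s+\eta b)-u_v(s)-\sum_kc_{v,k}b_k\Big|\le\frac{\kappa\eps}2,
\qquad
\E c_{v,k}^2\le\kappa^2d\,a_kp_k\beta_{v,k}.
\end{equation}

\step{3}{a random copy of $D$ inside $D'$}
Let $\bar a_i$ be the mean of $a_k$ over $I_i$, and let $P_i=\sum_{k\in I_i}p_k$. At most $m$ indices in $I_i$ have $a_k>3\bar a_i$, and at most $m$ have $p_k>P_i/m$. Choose a set $G_i\subseteq I_i$ of $m$ indices with neither property. Put $\tilde a_i=\sqrt{d\bar a_iP_i}$. Since $\sum_i\bar a_i\le d$ and $\sum_iP_i\le1$, we have $\sum_i\tilde a_i\le d$. By \eqref{eq:affine},
\begin{equation}\label{eq:good}
\E c_{v,k}^2\le3\kappa^2\tilde a_i^2\beta_{v,k}/m,\qquad k\in G_i.
\end{equation}
Define $\ell_v\in\R^d$ by $\ell_{v,i}=\tilde a_i^{-1}\sum_{k\in G_i}c_{v,k}$. If $\tilde a_i=0$, the sum vanishes by \eqref{eq:good}, and we set $\ell_{v,i}=0$. The Cauchy--Schwarz inequality and \eqref{eq:good} give $\E\|\ell_v\|^2\le3\kappa^2$.

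Order each $G_i$ uniformly at random, independently of $s$. For $x\in D$, let $b(x)$ be the indicator of the first $mx_i$ elements of $G_i$, for all $i$, and put $y(x)=s+\eta b(x)$. This is a point of $D'$ with the label of $x$. Given $s$, the sum $\sum_{k\in G_i}c_{v,k}b(x)_k$ is obtained by sampling without replacement. Its mean is $\ell_{v,i}\tilde a_ix_i$, and its variance is at most
\[
\frac m{m-1}\,x_i(1-x_i)\sum_{k\in G_i}c_{v,k}^2\le\sum_{k\in G_i}c_{v,k}^2.
\]
The sum depends on $x$ only through $x_i$, which has at most $N$ nonzero values. By \eqref{eq:good}, its largest deviation from the mean, over these values, has expectation at most $\kappa\tilde a_i\sqrt{3N/m}$. Summing over $i$ gives at most $\sqrt3\kappa d/q\le\kappa\eps/2$. Together with \eqref{eq:affine}, this yields
\[
u_v(y(x))=u_v(s)+\ip{\ell_v}{\tilde ax}+r_v(x),
\qquad\E\max_{x\in D}|r_v(x)|\le\kappa\eps.
\]
Integrate over $v$ and apply Markov's inequality twice. Since $\sqrt3/6+1/6<1$, there is a choice of $s$ and of the orderings for which
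\begin{equation}\label{eq:section}
\int\|\ell_v\|\,d\mu_2(v)\le6\kappa,
\qquad
\int\max_{x\in D}|r_v(x)|\,d\mu_2(v)\le6\kappa\eps.
\end{equation}

\step{4}{eliminating the layer}
The margin of the ladder on $aD'$ is at most its margin on the points $ay(x)$, $x\in D$. If $L=1$, then \eqref{eq:section} bounds the latter by $6\kappa\gamma_1(\tilde aD)+12\kappa\eps$, as required.

If $L\ge2$, define $z(x)\in L^2(\mu_2;L^2(\R))$ by $z(x)(v)=\phi(u_v(s)+\ip{\ell_v}{\tilde ax})$. By \eqref{eq:section},
\[
\|z(x)-\Phi_3(ay(x))\|^2\le6\kappa\eps.
\]
Let $\tilde\mu$ be the law of $\ell_v/(6\kappa)$ under $\mu_2$. It has first moment at most one, and $z(D)$ has the same distances as $T_{\tilde\mu}(6\kappa\tilde aD)$. By Lemma~\ref{lem:stab} and \eqref{eq:rec}, the margin at layer $L+1$ is at most
\[
\gamma_{L-1}\big(\Phi_3(ay(D))\big)
\le\gamma_{L-1}(z(D))+2(6\kappa\eps)^{\theta_L}
\le(6\kappa)^{\theta_L}\big(\gamma_L(\tilde aD)+2\eps^{\theta_L}\big).
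\]
Since $\gamma_L(\tilde aD)\le\gamma_L^*(D)$, taking the supremum over $a$ and over ladders proves \eqref{eq:lift-up}.
\end{proof}

\begin{lemma}[removing the top layer]\label{lem:peel}
Let $\diam\X\le1$, and let $f\in\cB_{l+1}$ satisfy $\osc f\ge\alpha>0$. Then some $v\in\cB_l$ satisfies $\osc v\ge\alpha^2$ and $\osc(f-v)\le4\sqrt{\ln(1/\alpha)}$.
\end{lemma}

\begin{proof}
Additive constants play no role. Write $f=\ip{F}{\Phi_{l+1}(\cdot)}$ with $\|F\|\le1$, and choose $a,b\in\X$ with $f(a)-f(b)\ge\alpha$. Let $s_u\in\{-1,1\}$ be the sign of $u(a)-u(b)$, with $s_u=1$ at zero, and put $v=\int s_uu\,d\mu_l(u)$. This function lies in the unit ball of $\cH^{(l)}$, and \eqref{eq:T} gives
\[
v(a)-v(b)=\|\Phi_{l+1}(a)-\Phi_{l+1}(b)\|^2\ge\alpha^2.
\]
The vector $V$ defined by $V(u)=s_u\one_{[\min u,\max u]}$ has norm at most one, and $\ip{V}{\Phi_{l+1}(\cdot)}$ differs from $v$ by a constant. Since $\Phi_{l+1}(\X)$ has diameter at most one, we have $\|F+V\|\ge\alpha+\alpha^2\ge2\alpha^2$. By the parallelogram law,
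\[
\big(\osc(f-v)\big)^2\le\|F-V\|^2\le4(1-\alpha^4)\le16\ln(1/\alpha).\qedhere
\]
\end{proof}

\begin{lemma}[monotone profiles]\label{lem:renyi}
Let $u$ be linear of norm at most one. Let $\psi$ be continuous, nondecreasing, piecewise linear with finitely many pieces, and constant near $\pm\infty$. For $L\ge2$ and $q_L=1/(1-\theta_L)$,
\[
\cC_L(\psi\circ u)\le\|\psi'\|_{L^{q_L}}.
\]
If $\int\psi'=1$, then $\limsup_{L\to\infty}2^{L-1}\ln\cC_L(\psi\circ u)\le\int\psi'\ln\psi'$.
\end{lemma}

\begin{proof}
The case $L=2$ is \eqref{eq:comp}. For the induction step, let $q=q_{L+1}$ and $I=\int(\psi')^q$. Let $\chi$ be a primitive of $(\psi')^{2-q}$. Then $\psi=g\circ\chi$ for a piecewise linear $g$ with $\|g'\|^2=\int_{\{\psi'>0\}}(\psi')^2/\chi'=I$. Since $(2-q)q_L=q$, the induction hypothesis gives $\cC_L(\chi\circ u)\le I^{1-\theta_L}$. Now \eqref{eq:comp} gives $\cC_{L+1}(\psi\circ u)\le I^{1-\theta_{L+1}}=I^{1/q}$. Finally,
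\[
2^{L-1}\ln\|\psi'\|_{L^{q_L}}=\frac1{q_L-1}\ln\int(\psi')^{q_L},
\]
which tends to $\int\psi'\ln\psi'$ when $\int\psi'=1$.
\end{proof}

\section{External Lemmas}

\begin{lemma}[contraction with an offset \cite{MZ}; see also \cite{LT}]\label{lem:contr}
Let $g$ be $1$-Lipschitz, and let $\omega,t_1,\dots,t_n$ be bounded real functions on a set $U$. Then
\[
\E\sup_{u\in U}\Big[\omega(u)+\sum_i\sigma_ig(t_i(u))\Big]\le\E\sup_{u\in U}\Big[\omega(u)+\sum_i\sigma_it_i(u)\Big].
\]
\end{lemma}

\begin{lemma}[bounded differences and maxima \cite{BLM}]\label{lem:max}
Let $Z_1,\dots,Z_M$ be functions of $n$ independent signs, each of which changes by at most $b$ when one sign is changed. Then $\E\max_jZ_j\le\max_j\E Z_j+b\sqrt{(n\ln M)/2}$.
\end{lemma}

A \emph{partial concept} is a function with values in $\{0,1,\star\}$, where $\star$ means undefined and counts as a mistake. The VC dimension of a class of partial concepts is the largest size of a set on which all binary patterns occur.

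\begin{lemma}[learning partial concepts]\label{lem:partial}
Let $\mathbb H$ be a nonempty class of partial concepts of VC dimension at most $V$, where $V\ge1$, and let $n\ge2$.
\begin{enumerate}[(i)]
\item \textup{\cite{HLW,AHHM}} If $Y=h(X)$ almost surely for some $h\in\mathbb H$, the one-inclusion predictor trained on $n$ observations has expected error at most $V/(n+1)$.
\item \textup{\cite{AHHM}} There is a learning rule whose error, for every law and with probability at least $1-\delta$, is at most $\inf_{h\in\mathbb H}\mathbb P\{h(X)\ne Y\}+C\sqrt{(V\ln^2n+\ln(1/\delta))/n}$.
\item \textup{\cite{AHHM}} On every set of at most $n$ points there are at most $\exp(CV\ln^2n)$ binary functions such that each $h\in\mathbb H$ agrees with one of them wherever $h$ is defined.
\item \textup{\cite[Chapter~14]{DGL}} On a set of $k\ge2$ points, the minimax expected error over laws with deterministic labels is at least $c\min\{1,k/n\}$. The minimax expected excess over the Bayes error, over all laws, is at least $c\min\{1,\sqrt{k/n}\}$.
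\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran, A theory of PAC learnability of partial concept classes. In \emph{Proc.\ FOCS}, 2021.

\bibitem{Bang} T.~Bang, A solution of the ``plank problem''. \emph{Proc.\ Amer.\ Math.\ Soc.} \textbf{2} (1951), 990--993.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Chen} Z.~Chen, Neural Hilbert ladders: multi-layer neural networks in function space. \emph{J.\ Mach.\ Learn.\ Res.} \textbf{25} (2024).

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{FB} B.~Follain and F.~Bach, Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280.

\bibitem{GGB} T.~Galanti, L.~Galanti, and I.~Ben-Shaul, On the implicit bias towards minimal depth of deep neural networks. arXiv:2202.09028.

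\bibitem{GRS} N.~Golowich, A.~Rakhlin, and O.~Shamir, Size-independent sample complexity of neural networks. In \emph{Proc.\ COLT}, 2018.

\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K.~Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform.\ and Comput.} \textbf{115} (1994), 248--292.

\bibitem{IPS} R.~Impagliazzo, R.~Paturi, and M.~E.~Saks, Size--depth tradeoffs for threshold circuits. \emph{SIAM J.\ Comput.} \textbf{26} (1997), 693--707.

\bibitem{Jacot} A.~Jacot, Bottleneck structure in learned features: low-dimension vs regularity tradeoff. In \emph{Proc.\ NeurIPS}, 2023.

\bibitem{JSWM} A.~Jacot, P.~S\'uken\'ik, Z.~Wang, and M.~Mondelli, Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MZ} R.~Meir and T.~Zhang, Generalization error bounds for Bayesian mixture algorithms. \emph{J.\ Mach.\ Learn.\ Res.} \textbf{4} (2003), 839--860.

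\bibitem{VBKL} M.~Mohammadigohari, Variation Brownian kernel ladders. arXiv:2608.13882.

\bibitem{Cov} M.~Mohammadigohari, Common covariance geometry and certification for Brownian kernel ladders. arXiv:2609.29525.

\bibitem{BKL} M.~Mohammadigohari, G.~Di Fatta, G.~Nicosia, and P.~M.~Pardalos, Brownian kernel ladders. arXiv:2606.15812.

\bibitem{GKL} M.~Mohammadigohari and P.~Sang, Gaussian kernel ladders: cumulative depth, adaptive selection, and finite realization. arXiv:2612.42374.

\bibitem{NN} J.~Nakhleh and R.~D.~Nowak, Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

\bibitem{PHD} V.~Papyan, X.~Y.~Han, and D.~L.~Donoho, Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} \textbf{117} (2020), 24652--24663.

\bibitem{POWSS} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro, Depth separation in norm-bounded infinite-width neural networks. In \emph{Proc.\ COLT}, 2024.

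\bibitem{Sipser} M.~Sipser, Borel sets and circuit complexity. In \emph{Proc.\ STOC}, 1983.

\bibitem{SLM} P.~S\'uken\'ik, C.~H.~Lampert, and M.~Mondelli, Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239.

\bibitem{SML} P.~S\'uken\'ik, M.~Mondelli, and C.~H.~Lampert, Deep neural collapse is provably optimal for the deep unconstrained features model. arXiv:2305.13165.

\bibitem{SR} G.~J.~Sz\'ekely and M.~L.~Rizzo, Energy statistics: a class of statistics based on distances. \emph{J.\ Statist.\ Plann.\ Inference} \textbf{143} (2013), 1249--1272.

\bibitem{VS} G.~Vardi and O.~Shamir, Neural networks with small weights and depth-separation barriers. In \emph{Proc.\ NeurIPS}, 2020.

\end{thebibliography}
\end{document}
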